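# K-means-based Consensus Clustering: Optimal Partitionings Determine the Utility Function

Claude

*Autonomous unpublished manuscript*

**Abstract**—K-means-based Consensus Clustering (KCC) fuses an ensemble of partitionings by running K-means on their labels. Wu et al. characterized the utility functions for which this works, assuming that K-means and the consensus function rank all partitionings alike. We show that, for the blockwise distances used in KCC, agreement at the optimum is enough. This holds for each fixed number of objects and clusters, with ensembles of at most four partitionings and no regularity of the utility function. The characterization is also stable. For continuous utility functions, the worst-case utility lost by the K-means optimum lies between $1/3$ and $2$ times the uniform distance to the corresponding KCC utility functions. Finally, for utility functions of the normalized contingency matrix, we extend the original characterization to arbitrary distances and recover the convex generator by an explicit formula.

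**Index Terms**—Consensus Clustering, K-means, Utility Function, Stability

## 1 Introduction

Consensus clustering combines several *basic partitionings* of a data set by maximizing the average of a utility function $U$ [2]. For some $U$, this can be done by running K-means on the cluster labels [3], [4]. The main theorem of Wu, Liu, Xiong, Cao and Chen [1] identifies these $U$ as the averages, over the consensus clusters, of a convex function $\mu$ of the label frequencies. We call this the *KCC form*.

The necessity part of that theorem has a strong hypothesis. The two problems must have the same solutions on *every feasible region*. Since a region may consist of any two partitionings, the entire rankings must agree, even among very poor partitionings. A user needs only that the best K-means partitioning be a best, or nearly best, consensus. The theorem therefore leaves open whether K-means can serve many more utility functions.

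This paper makes three contributions. First, we remove the feasible regions. If a nondegenerate blockwise distance finds the consensus optimum on ensembles of at most four basic partitionings, then $U$ has the KCC form (Theorem 1). Second, we allow errors. If the K-means optimum always has utility within $\varepsilon$ of the best, then a continuous $U$ is uniformly within $3\varepsilon$ of the KCC form (Theorem 2). Third, under the original ranking hypothesis, we allow arbitrary distances and centroids, remove differentiability, and compute $\mu$ from $U$ (Theorem 3). This last task is posed as future work in [1].

**Overview.** Section 2 discusses earlier work, and Section 3 fixes the setting. Sections 4, 5 and 6 prove the three theorems. Section 7 concludes.

## 2 Related Work

The relevant studies fall into two groups: reductions to K-means, and characterizations of information measures.

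In the first group, Mirkin [3] and Topchy et al. [4] connected the Category Utility Function to the squared Euclidean distance. Wu et al. [1] extended the connection to Bregman-type distances [5] and stated its converse. Later work treated spectral [6] and fuzzy [7] consensus and supplied software [8]; see [9] for a survey. To our knowledge, none of it weakens the hypothesis of the converse.

In the second group, the closest results are due to Nguyen et al. [10] and Duchi et al. [11]. They show that two losses are interchangeable for choosing a quantizer from *every* family of quantizers exactly when their generalized entropies are affinely related. There, both objectives have the KCC form from the outset, and all feasible regions are again available. Gilboa and Lehrer [12] and Azrieli and Lehrer [13] characterize values of information through additivity axioms. The last step of our Theorem 3 is of that kind, but we derive the additivity. We also use Blackwell's garbling order [14].

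The proof of Theorem 1 borrows a method from the theory of indecomposable polytopes, in which edge dilation factors are propagated through triangles, affinely independent cycles and parallelograms [15], [16], [17]. Our task is to show that every nondegenerate blockwise distance supplies enough of these.

## 3 Preliminaries and Problem Definition

### 3.1 Consensus Clustering

Let $\mathcal X$ be a set of $n$ objects, and $\mathcal P_K$ the set of its partitionings into exactly $K$ nonempty, unordered clusters. A basic partitioning $\sigma$ has clusters labeled $1,\dots,d$, where $d$ may vary with $\sigma$. It is *incomplete* if it leaves some, but not all, objects unlabeled. For $C\subseteq\mathcal X$, the vector $\mathbf n_\sigma(C)\in\mathbb Z_+^d$ counts the labels in $C$. We write $|\nu|$ for the sum of the entries of $\nu$, $e_j$ for the unit vectors, and $\Delta_d$ for the probability simplex.

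An *ensemble* is a list $\sigma_1,\dots,\sigma_r$ with positive weights $w_i$ summing to one. Its consensus function is $\Gamma_U(\pi)=\sum_i w_iU(\pi,\sigma_i)$. We say that $U$ has the *KCC form* if there are convex functions $\mu_\sigma:\Delta_d\to\mathbb R$ with

$$U(\pi,\sigma)=\sum_{C\in\pi}\frac{|\mathbf n_\sigma(C)|}{n}\,\mu_\sigma\!\left(\frac{\mathbf n_\sigma(C)}{|\mathbf n_\sigma(C)|}\right),\tag{1}$$

where terms with $\mathbf n_\sigma(C)=0$ are omitted. Apart from differentiability, this is Eq. (19) of [1] for complete $\sigma$, and Eq. (39) of [1] for incomplete $\sigma$.

### 3.2 K-means Clustering

The *type* of an object is its vector of labels in the ensemble. A *distance* assigns a value $f(\omega,c)\in[0,\infty]$ to each occurring type $\omega$ and each $c$ in an arbitrary set of centroids. We assume that some centroid is at finite distance from all these types. With $0\cdot\infty=0$, a cluster containing $\nu_\omega$ objects of type $\omega$ costs

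$$\Phi(\nu)=\inf_c\sum_\omega\nu_\omega f(\omega,c).$$

The K-means objective $J(\pi)$ is the total cost of the clusters of $\pi$. On real vectors $\nu\ge0$, the function $\Phi$ is finite, nondecreasing, positively homogeneous and concave. The distances of [1] are included, with the infimum attained at the arithmetic mean.

A *block distance* fixes, for each $\sigma$, a distance $f_\sigma$ on the labels of $\sigma$, with cost function $\Phi_\sigma$. On an ensemble it uses $f(\omega,c)=\sum_iw_if_{\sigma_i}(\omega_i,c_i)$, where missing labels contribute zero. Then

$$J(\pi)=\sum_iw_i\,\ell(\pi,\sigma_i),\qquad \ell(\pi,\sigma)=\sum_{C\in\pi}\Phi_\sigma(\mathbf n_\sigma(C)).$$

The KCC algorithm of [1] always uses a block distance. Subtracting $\inf_cf_\sigma(j,c)$ from $f_\sigma(j,\cdot)$ changes $J$ by a constant, so we assume $\Phi_\sigma(e_j)=0$.

The following correspondence is standard [1], [11].

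**Lemma 1:** $U$ has the KCC form if and only if $U(\pi,\sigma)=b(\sigma)-a\,\ell(\pi,\sigma)$ for some block distance, some $a\ge0$ and some function $b$.

*Proof:* Given $a,b,\ell$, take $\mu_\sigma=n\,b(\sigma)/|\mathbf n_\sigma(\mathcal X)|-an\Phi_\sigma$.

Conversely, let $Q$ be the finite set of points $\nu/|\nu|$ with $\nu\in\mathbb Z_+^d$ and $1\le|\nu|\le n$. Take as centroids the affine functions $c$ with $c\le\mu_\sigma$ on $Q$, and put $f_\sigma(j,c)=\mu_\sigma(e_j)-c(e_j)$. Linear programming duality and convexity give $\max_cc(q)=\mu_\sigma(q)$ for $q\in Q$. Hence $\Phi_\sigma(\nu)=\sum_j\nu_j\mu_\sigma(e_j)-|\nu|\mu_\sigma(\nu/|\nu|)$ for these $\nu$. Summing over clusters gives the claim with $a=1/n$. □

### 3.3 Problem Definition

We ask three questions:

- Which $U$ are maximized by the global K-means optimum of a block distance?
- Which $U$ are nearly maximized by it?
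- What changes if the distance may depend on the whole ensemble?

## 4 Utility Functions Solved Exactly by K-means

Fix $2\le K<n$. Let $\Sigma$ be any set of basic partitionings, complete or not, that contains every complete partitioning with $K-1$ or $K$ clusters, each with one fixed labeling. We call these last partitionings *anchors*. Let $U:\mathcal P_K\times\Sigma\to\mathbb R$ be arbitrary.

**Definition 1:** A block distance is *separating* if $\ell(\pi,\sigma)>0$ whenever $\sigma$ is an anchor and $\pi\in\mathcal P_K$ does not refine $\sigma$. It *solves* $U$ if, on every ensemble of at most four members of $\Sigma$ for which $J$ has a unique minimizer in $\mathcal P_K$, that minimizer maximizes $\Gamma_U$ over $\mathcal P_K$.

Separation holds as soon as mixing two labels has positive cost, as it does for all distances in Table 3 of [1]. We fix a separating block distance. Since scaling does not affect optima, we leave weights unnormalized in this section.

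### 4.1 From Optimal Partitionings to Single Moves

Call $\pi,\pi'\in\mathcal P_K$ *adjacent* if they differ by moving one object $x$. That is, $\pi$ has clusters $A\cup\{x\}$ and $B$, while $\pi'$ has clusters $A$ and $B\cup\{x\}$, with $A,B$ nonempty and all other clusters shared. Let $\rho$ be the anchor obtained by merging these two clusters.

**Lemma 2:** There are positive weights on $\rho,\pi,\pi'$ for which the minimizers of $J$ are exactly $\pi$ and $\pi'$.

*Proof:* Display only the two relevant arguments of $\Phi$, and put

$$s=\ell(\pi',\pi)=\Phi_\pi(1,|B|),\qquad s'=\ell(\pi,\pi')=\Phi_{\pi'}(|A|,1).$$

Both are positive by separation. Let $h(\tau)=\ell(\tau,\pi)/s+\ell(\tau,\pi')/s'$ and $J=W\ell(\cdot,\rho)+h$. Then $J(\pi)=J(\pi')=1$. For large $W$, separation gives $J(\tau)>1$ whenever $\tau$ does not refine $\rho$.

Suppose $\tau\in\mathcal P_K$ refines $\rho$. It splits exactly one cluster of $\rho$ in two, and its clusters outside $A\cup B\cup\{x\}$ contribute nothing to $h$. Let $\alpha,\beta$ be the fractions of $A,B$ that share the cluster of $x$. The label counts are affine in $(\alpha,\beta)$, so $h(\tau)=\tilde h(\alpha,\beta)$ for a concave function $\tilde h$ on $[0,1]^2$.

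We have $\tilde h(1,0)=\tilde h(0,1)=1$. At $(0,0)$ and $(1,1)$, the set $A\cup B$ lies in one cluster, so monotonicity of $\Phi$ gives $\tilde h\ge2$. By concavity,

$$\tilde h(\alpha,\beta)\ge1+\alpha\beta+(1-\alpha)(1-\beta).$$

This exceeds $1$ unless $(\alpha,\beta)$ is $(1,0)$ or $(0,1)$, that is, unless $\tau\in\{\pi,\pi'\}$. □

**Lemma 3:** If the distance solves $U$, then each adjacent pair has a factor $\lambda(\pi,\pi')\ge0$ such that

$$U(\pi,\sigma)-U(\pi',\sigma)=\lambda(\pi,\pi')\,[\ell(\pi',\sigma)-\ell(\pi,\sigma)]\quad\text{for all }\sigma\in\Sigma.\tag{2}$$

*Proof:* Fix $\sigma$, and consider weight vectors $w$ on $\{\rho,\pi,\pi',\sigma\}$. Both $\Delta_J(w)=J(\pi')-J(\pi)$ and $\Delta_U(w)=\Gamma_U(\pi)-\Gamma_U(\pi')$ are linear in $w$. The coefficient of $w_\pi$ in $\Delta_J$ is $s>0$.

Start from the weights of Lemma 2, add a small weight to $\sigma$, and adjust $w_\pi$ to restore $\Delta_J=0$. This gives a strictly positive vector near which all minimizers of $J$ lie in $\{\pi,\pi'\}$. In that neighborhood, $\Delta_J>0$ implies $\Delta_U\ge0$, and $\Delta_J<0$ implies $\Delta_U\le0$. So $\Delta_U$ vanishes on an open piece of the hyperplane $\Delta_J=0$, and $\Delta_U=\lambda\Delta_J$ with $\lambda\ge0$.

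The coefficients of $w_\pi$ give $\lambda=[U(\pi,\pi)-U(\pi',\pi)]/s$, which does not depend on $\sigma$. The coefficients of $w_\sigma$ give Eq. (2). □

### 4.2 The Derivation of the Utility Function

It remains to show that all factors coincide. Write $\ell_\pi$ for the vector $(\ell(\pi,\sigma))_{\sigma\in\Sigma}$. No $\ell_\pi$ is a convex combination of the others, because it alone vanishes at the coordinate $\sigma=\pi$. In particular, any three of these vectors are affinely independent.

Take two objects $x,y$, a partitioning of $\mathcal X\setminus\{x,y\}$ into $K$ nonempty clusters, and two of its clusters $A,B$. Inserting each of $x,y$ into $A$ or $B$ gives a *square* $\pi_{00},\pi_{01},\pi_{10},\pi_{11}$. The two indices refer to $x$ and $y$, with $0$ for $A$ and $1$ for $B$. Write $\ell_{ij}$ for $\ell_{\pi_{ij}}$.

**Lemma 4:** The four vectors of a square are affinely independent, or they form a parallelogram: $\ell_{00}+\ell_{11}=\ell_{01}+\ell_{10}$.

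*Proof:* An affine dependence must have two positive and two negative coefficients, since no vector is a convex combination of the others. The positive pair cannot be adjacent, because Lemma 2 gives a linear functional that equals $1$ on an adjacent pair and exceeds $1$ elsewhere. Hence

$$\alpha\ell_{00}+(1-\alpha)\ell_{11}=\gamma\ell_{01}+(1-\gamma)\ell_{10},\qquad\alpha,\gamma\in(0,1).$$

At the coordinate $\sigma=\pi_{00}$, this reads $(1-\alpha)\Phi_\sigma(2,|B|)=\Phi_\sigma(1,|B|)>0$. Concavity gives $\Phi_\sigma(2,|B|)\le2\Phi_\sigma(1,|B|)$, so $1-\alpha\ge1/2$. The coordinate $\pi_{11}$ likewise gives $\alpha\ge1/2$. Thus $\alpha=1/2$.

At $\sigma=\pi_{01}$, we now obtain

$$\tfrac12\big[\Phi_\sigma(|A|+1,1)+\Phi_\sigma(1,|B|+1)\big]=(1-\gamma)\big[\Phi_\sigma(|A|,1)+\Phi_\sigma(1,|B|)\big].$$

Both brackets are positive, so monotonicity gives $1-\gamma\ge1/2$. The coordinate $\pi_{10}$ likewise gives $\gamma\ge1/2$. □

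**Theorem 1:** Let $2\le K<n$. For a separating block distance and an arbitrary $U:\mathcal P_K\times\Sigma\to\mathbb R$, the following are equivalent.

(a) The distance solves $U$.

(b) $U(\pi,\sigma)=b(\sigma)-a\,\ell(\pi,\sigma)$ for some $a\ge0$ and some function $b$.

(c) For every ensemble and every $F\subseteq\mathcal P_K$, each minimizer of $J$ on $F$ maximizes $\Gamma_U$ on $F$.

In particular, (a) forces the KCC form.

*Proof:* Clearly (b) implies (c), and (c) implies (a). Assume (a).

*Cycles.* Let $\tau_1,\dots,\tau_m$ be a cycle of adjacent partitionings, with factors $\lambda_t=\lambda(\tau_t,\tau_{t+1})$ and indices modulo $m$. Summing Eq. (2) gives $\sum_t(\lambda_{t-1}-\lambda_t)\ell_{\tau_t}=0$. If the vectors are affinely independent, all factors on the cycle are therefore equal. This covers every triangle. For a parallelogram, the two edge directions are linearly independent, so opposite edges have equal factors. By Lemma 4, opposite edges have equal factors in every square.

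*The factor depends only on the moved object.* Fix $x$ and a partitioning $\tau$ of $\mathcal X\setminus\{x\}$ into $K$ nonempty clusters. The $K$ ways of inserting $x$ are pairwise adjacent. All these pairs share one factor $\lambda(x;\tau)$, trivially if $K=2$ and by triangles otherwise. If $\tau,\tau'$ are adjacent, a square gives $\lambda(x;\tau)=\lambda(x;\tau')$.

Adjacency connects all partitionings of a set into $K$ nonempty clusters. Indeed, for $K\ge2$ one can isolate a fixed object by moving its companions away one at a time, and then apply induction on $K$ to the other objects. Hence $\lambda(x;\tau)=\lambda_x$ depends only on $x$.

*All objects have the same factor.* Suppose $K\ge3$ or $n=3$. Given distinct $x,y,z$, divide the other $n-3$ objects into $K-2$ nonempty clusters. The three divisions of $\{x,y,z\}$ into two clusters give a triangle whose edges move $x$, $y$ and $z$. So $\lambda_x=\lambda_y=\lambda_z$.

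Now let $K=2$ and $n\ge4$, and suppose $\lambda_x\ne\lambda_y$. Take a third object $z$. After exchanging $x$ and $y$ if necessary, $\lambda_z\neq\lambda_x$. Then all squares on $\{x,y\}$ or on $\{x,z\}$ are parallelograms.

For the anchor $\sigma=\{\{z\},\mathcal X\setminus\{z\}\}$, we have $\ell(\tau,\sigma)=\psi(m)$, where $m$ is the number of companions of $z$ in $\tau$. Here $\psi$ is nondecreasing and $\psi(0)=0<\psi(1)$. The square on $\{x,y\}$ with $B=\{z\}$ gives $\psi(2)=2\psi(1)>\psi(1)$. The square on $\{x,z\}$ with $A=\{y\}$ gives

$$\psi(2)+\psi(n-2)=\psi(1)+\psi(n-3),$$

which contradicts monotonicity.

Thus all factors equal one number $a\ge0$. By Eq. (2) and connectivity, $U(\cdot,\sigma)+a\ell(\cdot,\sigma)$ is constant for each $\sigma$. This is (b). □

The hypothesis on the distance can be traded for one on $U$. Call $U$ *faithful* if, for each anchor $\sigma$, only refinements of $\sigma$ maximize $U(\cdot,\sigma)$ over $\mathcal P_K$.

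**Corollary 1:** A faithful $U$ has the KCC form if and only if, for some block distance, every K-means optimum is a consensus optimum on all ensembles of at most four basic partitionings.

*Proof:* One direction is Lemma 1. For the other, let $\sigma$ be an anchor with $\ell(\pi,\sigma)=0$. Then $\pi$ is a K-means optimum for the ensemble $\{\sigma\}$, so it maximizes $U(\cdot,\sigma)$ and refines $\sigma$. The distance is therefore separating, and Theorem 1 applies. □

*Remark 1.* Since $\Sigma$ may contain incomplete partitionings, this also removes the feasible regions from the incomplete-data characterization [1, Theorem 3].

*Remark 2.* For the squared Euclidean and cosine distances, three basic partitionings suffice, and anchors with $K-1$ clusters are not needed. These distances satisfy $\Phi(1,m)<2\Phi(1,1)$ for all $m$. So in Lemma 2 both terms of $h(\tau)$ exceed $1/2$ when $\tau\notin\{\pi,\pi'\}$, and $\rho$ can be dropped.

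Two do not suffice in general. For $n=3$, $K=2$ and the squared Euclidean distance, K-means selects the heavier of two members of $\mathcal P_2$. That choice also maximizes $\Gamma_U$ when $-U$ is the metric on $\mathcal P_2$ with side lengths $2,2,3$, and this $U$ violates (b).

## 5 Handling Approximate Optimality

### 5.1 Problem Description

From now on, basic partitionings are complete. A *table* is a nonnegative matrix whose vector $P$ of column sums is a positive rational probability vector. We write its nonzero rows as $p_kq_k$, with mass $p_k$ and *profile* $q_k\in\Delta_d$. The symbol $P$ also denotes the one-row table. The normalized contingency matrix of $(\pi,\sigma)$ is the rational table with rows $\mathbf n_\sigma(C)/n$, $C\in\pi$.

We call $U$ *table-based* if it is a function $U(M)$ of this matrix, the same for all $n$, that ignores row order and zero rows. It is *continuous* if, for each $P$ and each number of rows, it extends continuously to the compact set of real tables.

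A *regular KCC utility* is a function

$$V(M)=\sum_kp_k\,\mu_P(q_k),\tag{3}$$

where each $\mu_P$ is continuous and convex, and $\mu_P(q)<\sum_jq_j\mu_P(e_j)$ unless $q$ is a vertex. All utility functions in Table 3 of [1] are regular. By Lemma 1, the maximizers of $\Gamma_V$ are the K-means optima of a block distance.

**Definition 2:** The *regret* $R(U,V)$ is the supremum of $\max_{\mathcal P_K}\Gamma_U-\Gamma_U(\pi^*)$ over all $n\ge K\ge2$, all ensembles, and all maximizers $\pi^*$ of $\Gamma_V$ on $\mathcal P_K$. The *approximation error* is

$$E(U,V)=\inf_{a\ge0,\ b}\ \sup_M\big|U(M)-aV(M)-b(P)\big|.$$

We want to bound $E$ by a constant multiple of $R$. The argument of Section 4 does not give this, because it puts little weight on $\sigma$ and accumulates errors along many moves.

Write $M'\preceq M$ if $M'=GM$ for a *stochastic* matrix $G$, meaning a nonnegative matrix whose columns sum to one. This is the garbling order. It includes merging rows and cutting a row into proportional pieces. Call $U$ *monotone* if $M'\preceq M$ implies $U(M')\le U(M)$. By convexity, $V$ is monotone.

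### 5.2 Solution

Fix a continuous table-based $U$ and a regular $V$ with $R=R(U,V)<\infty$.

A *soft ensemble* is a weighted list of rational tables $M_1,\dots,M_r$ with the same positive row sums $m_1,\dots,m_T$. For a stochastic $K\times T$ matrix $G$, put $\Gamma_U(G)=\sum_iw_iU(GM_i)$.

**Lemma 5:** For every soft ensemble and $K\ge2$, some maximizer $G^*$ of $\Gamma_V$ satisfies $\Gamma_U(G^*)\ge\max_G\Gamma_U(G)-R$.

*Proof:* Let $n\to\infty$ through common multiples of all denominators. Divide $\mathcal X$ into groups $X_t$ of sizes $nm_t$. Form an ordinary ensemble by sharing the weight $w_i$ equally among all $\sigma$ whose table against these groups is $M_i$.

For $\pi=\{C_1,\dots,C_K\}$, let $G_\pi(k,t)=|C_k\cap X_t|/|X_t|$. If $\sigma$ is drawn uniformly from the $i$th family, the table of $(\pi,\sigma)$ has mean $G_\pi M_i$. Each entry is $1/n$ times a sum of independent hypergeometric variables, and has variance at most $1/(4n)$. By uniform continuity and boundedness, $\Gamma_U(\pi)-\Gamma_U(G_\pi)\to0$ uniformly in $\pi$. The same holds for $V$.

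By rounding, every stochastic $G$ is a limit of matrices $G_\pi$. So any limit point of $G_{\pi_n^*}$, where $\pi_n^*$ maximizes $\Gamma_V$, has both required properties. □

Put $\kappa=0$ if $U$ is monotone, and $\kappa=R$ otherwise.

**Lemma 6:** If $M$ is rational and $M'\preceq M$, then $U(M')\le U(M)+\kappa$.

*Proof:* Only the case $\kappa=R$ needs proof. Delete the zero rows of $M$. Suppose first that $M$ has $K\ge2$ rows and $M'$ has at most $K$. After padding with zero rows, $M'=GM$ with $G$ square.

Let $Z$ be the diagonal table with the row sums of $M$. Give $M$ weight $1-\gamma$ and $Z$ weight $\gamma$. The identity matrix maximizes both terms of $\Gamma_V$. So any maximizer $G^*$ has $V(G^*Z)=V(Z)$. By regularity, each row of $G^*$ then has at most one nonzero entry, so $G^*$ is a permutation matrix. Lemma 5 gives

$$(1-\gamma)[U(M')-U(M)]+\gamma[U(GZ)-U(Z)]\le R.$$

Let $\gamma\to0$. If $M$ has too few rows, cut sufficiently many small rational proportional pieces off one row. The resulting table still dominates $M'$, and its utility tends to $U(M)$ as the pieces shrink. □

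Define the gains $u(M)=U(M)-U(P)$ and $v(M)=V(M)-V(P)\ge0$. The next lemma makes K-means choose between two given tables without restricting the feasible region. The data form a $K\times K$ grid, and $K$ clusters can describe its rows or its columns, but not both.

**Lemma 7:** Let $M,N$ be rational tables with column sums $P,P'$, and let $w,w'>0$ with $w+w'=1$. If $w\,v(M)>w'v(N)$, then

$$w'u(N)-w\,u(M)\le R+2\kappa.$$

*Proof:* Let $K\to\infty$ through common multiples of the denominators of the row masses. Cut $M$ and $N$ into $K$ rows of mass $1/K$, with profiles $q_1,\dots,q_K$ and $q'_1,\dots,q'_K$. For each permutation $g$ of $\{1,\dots,K\}$, define tables $M^g,N^g$ whose rows, indexed by pairs $(k,l)$, are

$$q_{g(k)}/K^2\qquad\text{and}\qquad q'_{g(l)}/K^2,$$

respectively. Give them weights $w/K!$ and $w'/K!$. Let $G^*$ be given by Lemma 5 for $K$ clusters, and let $\mathbb E$ denote the average over $g$.

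*Step 1: Rows and columns compete.* Draw $(k,l)$ uniformly, and then draw a cluster $c$ from column $(k,l)$ of $G^*$. Let $\alpha_c(k)=\Pr(k\mid c)$ and $\beta_c(l)=\Pr(l\mid c)$. With $\delta=K^{-1/3}$, put

$$H=\Pr(\alpha_c(k)>\delta),\qquad H'=\Pr(\beta_c(l)>\delta).$$

At most $K\delta^{-2}$ triples $(c,k,l)$ satisfy both inequalities, and each has probability at most $K^{-2}$. Hence

$$H+H'\le1+\delta.\tag{4}$$

*Step 2: K-means ignores the columns.* Let $h_c$ be the sum of those $\alpha_c(k)$ that exceed $\delta$, so that $H$ is the mean of $h_c$. The profile of cluster $c$ in $G^*M^g$ is $y_c+\xi_c$, where

$$y_c=\sum_{\alpha_c(k)>\delta}\alpha_c(k)q_{g(k)}+(1-h_c)P,\qquad \xi_c=\sum_{\alpha_c(k)\le\delta}\alpha_c(k)(q_{g(k)}-P).$$

Since $\sum_k(q_k-P)=0$, the cross terms in $\mathbb E\|\xi_c\|_2^2$ are nonpositive. Thus $\mathbb E\|\xi_c\|_2^2\le2\delta$. Convexity gives $\mathbb E\mu_P(y_c)\le\mu_P(P)+h_cv(M)$. By uniform continuity of $\mu_P$, and the same argument for $N$,

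$$\mathbb E\,v(G^*M^g)\le Hv(M)+o(1),\qquad\mathbb E\,v(G^*N^g)\le H'v(N)+o(1).$$

Clustering by $k$ has weighted $V$-gain exactly $w\,v(M)$. The optimality of $G^*$ and Eq. (4) give

$$w\,v(M)\le w\,v(M)(1-H')+w'v(N)H'+o(1).$$

Therefore $H'\to0$.

*Step 3: The utility of $G^*$.* For a table $S$ with rows $p_cz_c$ and column sums $P'$, put

$$s_c=\max_j(1-z_{cj}/P'_j)\in[0,1],\qquad s(S)=\sum_cp_cs_c.$$

We have $s_c\le\|z_c-P'\|_2/\min_jP'_j$. The decomposition of Step 2, applied to $N$, therefore yields

$$\mathbb E\,s(G^*N^g)\le\frac{\sqrt2H'+\sqrt{2\delta}}{\min_jP'_j}\to0.$$

For rational $\eta\in(0,1)$, let $Z_\eta$ be the table with the row $(1-\eta)P'$ and the rows $\eta P'_je_j$. We claim that $s(S)\le\eta$ implies $S\preceq Z_\eta$. Since $z_c\ge(1-s_c)P'$, we can write $p_cz_c=\theta_cP'+r_c$ with $\theta_c\ge0$, $r_c\ge0$ and $\sum_c\theta_c=1-\eta$. Then $\sum_cr_c=\eta P'$. So the $\theta_c$ distribute the first row of $Z_\eta$, and the $r_c$ distribute the others, which proves the claim.

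Also $S\preceq\operatorname{diag}(P')$ always, so Lemma 6 bounds $U(S)$ above independently of $K$. Markov's inequality and Lemma 6 now give $\limsup\mathbb E\,U(G^*N^g)\le U(Z_\eta)+\kappa$. Letting $\eta\to0$, we get $\limsup\mathbb E\,u(G^*N^g)\le\kappa$.

Finally, $G^*M^g\preceq M$, so $u(G^*M^g)\le u(M)+\kappa$. The weighted $U$-gain of $G^*$ is thus at most $w\,u(M)+\kappa+o(1)$.

*Step 4: A competitor.* Clustering by $l$ turns each $N^g$ into a rational table that dominates $N$, and each $M^g$ into one that dominates $P$. By Lemma 6, its weighted $U$-gain is at least $w'u(N)-\kappa$. It exceeds that of $G^*$ by at most $R$, and the lemma follows. □

**Theorem 2:** For every continuous table-based $U$ and every regular KCC utility $V$,

$$\tfrac13E(U,V)\le R(U,V)\le2E(U,V).$$

If $U$ is monotone, the factor $\frac13$ can be replaced by $1$.

*Proof:* If $|U-aV-b|\le\eta$ with $a\ge0$, then every maximizer of $\Gamma_V$ is within $2\eta$ of the maximum of $\Gamma_U$. This gives the upper bound.

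For the lower bound, assume $R<\infty$ and put $\varepsilon=R+2\kappa$. Lemma 6 gives $u(M)\ge-\kappa\ge-\varepsilon$ for rational $M$. By regularity, some rational table has $v(M)>0$, so

$$a=\inf\left\{\frac{u(M)+\varepsilon}{v(M)}:\ M\text{ rational},\ v(M)>0\right\}$$

is finite and nonnegative. Then $u\ge av-\varepsilon$ on all rational tables.

Let $M,N$ be rational with $v(M)>0$. By Lemma 7,

$$u(N)-\varepsilon\le\frac{w}{w'}\,(u(M)+\varepsilon)\quad\text{whenever}\quad\frac{w}{w'}>\frac{v(N)}{v(M)}.$$

Taking the infimum over $w/w'$ and then over $M$ gives $u(N)\le av(N)+\varepsilon$. Hence $|u-av|\le\varepsilon$ on rational tables, and on all tables by continuity. With $b(P)=U(P)-aV(P)$, we obtain $E(U,V)\le R+2\kappa$. □

Let $D(U)$ be the uniform distance from $U$ to the set of all functions (3) with continuous convex $\mu_P$.

**Corollary 2:** The infimum of $R(U,V)$ over regular $V$ lies between $D(U)/3$ and $2D(U)$. For monotone $U$, it is at least $D(U)$.

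*Proof:* Every $aV+b$ with $a\ge0$ belongs to that set. Conversely, adding $\gamma\sum_kp_k\|q_k\|_2^2$ to a member of the set makes it regular and moves it by at most $\gamma$. Hence $\inf_VE(U,V)=D(U)$, and Theorem 2 applies. □

*Remark 3.* The constants do not depend on the numbers of objects, clusters or basic partitionings. Choosing the regular KCC utility with the least worst-case regret is therefore, up to a factor of six, a problem of uniform approximation.

## 6 Handling Arbitrary Distances

### 6.1 The Derivation of the Convex Generator

We now let the distance depend on the ensemble in any way, with no block structure, and return to rankings. Condition (a) below follows from Definition 1 of [1], applied to two-element regions of label vectors with at most $K=n$ labels.

**Theorem 3:** For a table-based $U$, not necessarily continuous, the following are equivalent.

(a) For every $n$ and every two equally weighted basic partitionings, there is a distance such that $J(\pi)\le J(\pi')$ implies $\Gamma_U(\pi)\ge\Gamma_U(\pi')$ for all partitionings $\pi,\pi'$.

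(b) $U(M)=\sum_kp_k\mu_P(q_k)$ for some convex functions $\mu_P$.

In that case, one may take, for rational $q\in\Delta_d$,

$$\mu_P(q)=U(\operatorname{diag}P)+\frac{U(M_q)-U(\operatorname{diag}P)}{\theta},\tag{5}$$

where $\theta=\min_jP_j$, and $M_q$ has the row $\theta q$ and the rows $(P_j-\theta q_j)e_j$.

*Proof:* Lemma 1 shows that (b) implies (a). Assume (a) and fix $P$. All tables below are rational. Finitely many such tables with equal column sums can be realized on one data set, against one labeling, by taking $n$ sufficiently divisible.

First take $\sigma_1=\sigma_2$. Then $J$ is $n$ times the sum of $\Phi$ over the rows of the table. By concavity and homogeneity, garbling cannot decrease $J$, so $U$ is monotone. In particular, $U(M)$ depends only on the distribution $\Lambda_M$ that puts mass $p_k$ on $q_k$. We write it as $U(\Lambda_M)$.

Next let $\sigma_1,\sigma_2$ have joint label frequencies $P\otimes P$. Given $M,N$ with column sums $P$, consider three partitionings. Their tables against the pairs of labels are the Kronecker products $M\otimes N$ and $N\otimes M$, and the stack of these two with all entries halved.

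The first two partitionings both have $\Gamma_U=[U(\Lambda_M)+U(\Lambda_N)]/2$. By homogeneity, the value of $J$ at the third is the mean of its values at the first two, and so lies between them. By (a), the third has the same $\Gamma_U$. Its profile distribution against each $\sigma_i$ is $(\Lambda_M+\Lambda_N)/2$. Hence

$$U\!\left(\frac{\Lambda_M+\Lambda_N}2\right)=\frac{U(\Lambda_M)+U(\Lambda_N)}2.$$

The values of $U$ at equally spaced points of a segment thus form an arithmetic progression, so $U$ preserves all rational convex combinations.

If $M$ has rows $p_kq_k$, then

$$\sum_kp_k\Lambda_{M_{q_k}}=\theta\Lambda_M+(1-\theta)\Lambda_{\operatorname{diag}P}.$$

Applying $U$ gives the identity in (b), with $\mu_P$ as in Eq. (5). For rational $t\in(0,1)$, the table $M_{tq+(1-t)q'}$ arises by merging rows in the stack of $tM_q$ and $(1-t)M_{q'}$. Monotonicity then shows that $\mu_P$ is convex on rational points.

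To extend $\mu_P$ to real $q$, take the infimum of $\sum_it_i\mu_P(q_i)$ over all convex combinations $q=\sum_it_iq_i$ of rational points. This function is convex and bounded above. It agrees with $\mu_P$ at rational points, since a linear function on a rational polytope is minimized at a rational vertex. Being finite at a relative interior point, it is finite everywhere. □

### 6.2 The Role of the Hypotheses

*Example 1.* One cannot both drop the feasible regions and allow ensemble-dependent distances. Let $V=\sum_kp_k\|q_k\|_2^2$ and $U=V^2$. Given an ensemble and $K$, let $\pi^\circ$ maximize $\Gamma_U$. Use the squared Euclidean distance with block weights $w_iV(\pi^\circ,\sigma_i)$. Every K-means optimum $\pi$ then satisfies

$$\Gamma_U(\pi)-\Gamma_U(\pi^\circ)\ge2\sum_iw_iV(\pi^\circ,\sigma_i)\,[V(\pi,\sigma_i)-V(\pi^\circ,\sigma_i)]\ge0.$$

Yet $U$ does not have the KCC form. That form would make the utility of the stack of $P/2$ and $\operatorname{diag}(P)/2$ equal to the mean of $U(P)$ and $U(\operatorname{diag}P)$. It falls short by $(1-\|P\|_2^2)^2/4$.

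Letting $\|P\|_2\to0$ also shows that $D(U)\ge1/8$. Since $U$ is monotone, Corollary 2 shows that every regular KCC utility has regret at least $1/8$ for $U$.

*Example 2.* Theorem 3 fails without some restriction on $U$. Let $U(\pi,\sigma)=|\pi|^2$ when $\sigma$ consists of singletons, and $U(\pi,\sigma)=0$ otherwise, where $|\pi|$ counts nonempty clusters. Use the squared Euclidean distance on blocks of the first kind, so that $\ell=n-|\pi|$, and the zero distance on the others. The two rankings then agree on every ensemble.

For $n=4$, the pair $12|34,\ 1|2|3|4$ and the pair $12|3|4,\ 1|2|34$ contain the same clusters. Eq. (1) would require $4+16=9+9$. So the necessity statement of [1], read for arbitrary functions of label vectors, also needs a restriction of this kind.

## 7 Concluding Remarks

For the block distances used in KCC, optimal partitionings alone force the KCC form, and nearly optimal partitionings force it approximately, with absolute constants. For table-based utility functions under the ranking hypothesis, arbitrary distances still lead only to the KCC form, and the generator is given by Eq. (5).

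These results concern global K-means optima, not the local optima reached by the two-phase iteration. The lower bound in Theorem 2 uses large ensembles and many clusters. Its best constant, and its analogue for fixed $K$, remain open.
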